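# A Critical Seeding Density for Particle Tracking in Three and More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical particles, seeded at random with density $\rho$ in a large periodic box, diffuse and are advected by a smooth large-scale flow. Two snapshots are taken. We ask how much of the Fisher information on the amplitude of a weak flow is lost because the particles carry no labels. With the diffusive displacement as the unit of length, the lost fraction vanishes in the large-box limit if the flow is a gradient, if the dimension is $d=1$, or if $\rho<(8\pi)^{-d/2}$. For $d\ge3$, every flow with a nonzero divergence-free part has a finite critical density above which this fails. At high density the information on that part saturates: the snapshots are worth $\zeta(1+d/2)/(2(4\pi)^{d/2})+O(1/\rho)$ labelled particles per unit volume. In the same regime, a posterior matching differs from the true one along cycles of macroscopic size. The proof recasts the information as a minimal extension problem in Fock space and solves it with random loops. The case $d=2$ at high density is left open.

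## 1 Introduction

Learning a flow from images of tracer particles involves a trade-off. Each new particle is a new measurement, but it also makes the others harder to identify from one frame to the next. Chertkov, Kroc and Vergassola [1] proposed to sum over all identifications. The likelihood is then a permanent, which they approximated by Belief Propagation and its Loop Series. In their experiments, on a line, the velocity gradient was learned very accurately.

We ask a question that comes before the choice of algorithm. Does the permanent hold as much information on the flow as the labelled trajectories would? The matching itself cannot be recovered, since a positive fraction of the particles is misassigned at every density [6]. One might therefore expect a loss that grows smoothly with the density. Instead, the loss is exactly zero in a whole range of densities, and in three dimensions this range ends.

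The explanation lies in the alternating loops along which two matchings differ. The evidence that two matchings give for a flow differs by the circulation of the flow around these loops. A gradient flow has no circulation. Any smooth flow has almost none around a short loop. Only long loops cost information.

Our main result is *a phase transition in the information on divergence-free flows in dimensions $d\ge3$, together with the exact level at which this information saturates*. It is stated in Section 2. Section 3 gives a variational formula for the information, and Section 4 treats the lossless regime. The main technical step, in Section 5, is *a lower bound on the lost information that is uniform in the size of the box*. Section 6 turns this bound into sharp asymptotics, and Section 7 shows that the loops are macroscopic.

## 2 Flow learning problem

Let $\mathbb T=\mathbb R^d/L\mathbb Z^d$ and $V=L^d$. For convenience $L\ge10$ is an even integer. The first snapshot $X$ is a Poisson process of density $\rho$ on $\mathbb T$. Each particle moves independently from $x$ to

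$$y=x+\theta\,u(x/L)+\xi ,$$

where $\xi$ has the standard Gaussian density $p$ on $\mathbb R^d$. The second snapshot $Y$ is the set of end points. Thus $\rho$ counts particles per diffusion volume: for diffusivity $\kappa$ and unit time between frames, it is $\kappa^{d/2}$ times the physical density.

The field $u$ is smooth on the unit torus, with $\int|u|^2=1$. We write its Helmholtz decomposition as

$$u=\nabla\psi+w,\qquad \operatorname{div}w=0,$$

where $w$ includes the uniform drift, and we put $\|w\|^2=\int|w|^2$. The unknown is $\theta$, and information is evaluated at $\theta=0$. (If $u$ is divergence-free and the step $x+\theta u(x/L)$ is replaced by the flow map of $u(\cdot/L)$, the information is the same at every $\theta$.)

An observer who sees every displacement has score $\sum_iu(x_i/L)\cdot\xi_i$ and Fisher information $\rho V$. An observer who sees only $X$ and $Y$ has, as in [1], a likelihood proportional to the permanent

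$$Z_\theta(X,Y)=\operatorname{per}\big[p_L\big(y_j-x_i-\theta u(x_i/L)\big)\big],$$

where $p_L$ is the periodization of $p$. The score of this observer is the conditional expectation of the labelled score given $(X,Y)$. Define the *efficiency* $e_L(\rho)\in[0,1]$ as the ratio of the unlabelled to the labelled Fisher information.

**Theorem 1.**

**(a)** For every $d$ and $L$, the efficiency $e_L(\rho)$ is non-increasing in $\rho$.

**(b)** If $w=0$, or $d=1$, or $\rho<(8\pi)^{-d/2}$, then $1-e_L(\rho)=O(L^{-2})$ as $L\to\infty$ at fixed $\rho$.

**(c)** Let $d\ge3$. There are $\rho_1$ and $C$, depending only on $d$, such that for $\rho\ge\rho_1$

$$\limsup_{L\to\infty}\left|e_L(\rho)-\Big(1-\|w\|^2+\frac{n_d}{\rho}\|w\|^2\Big)\right|\le\frac{C\|w\|^2}{\rho^2},
\qquad n_d=\frac{\zeta(1+d/2)}{2(4\pi)^{d/2}} .$$

So if $d\ge3$ and $w\neq0$, there is a critical density $\rho_c\in[(8\pi)^{-d/2},\infty)$. Below it $e_L\to1$, and above it $\liminf e_L<1$.

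For $d=3$ one has $(8\pi)^{-3/2}\approx0.0079$ and $n_3\approx0.0151$. A seeding that is still provably lossless therefore supplies more than half of the information on a divergence-free flow that is available in the limit of infinite density.

The second result describes the posterior. Let $\pi$ be the true matching, and let $\pi'$ be an independent sample from its posterior given $(X,Y)$, both at $\theta=0$. Let $K$ be the number of ordered pairs of distinct particles that lie on the same cycle of $\pi^{-1}\pi'$.

**Theorem 2.** If $\rho<(8\pi)^{-d/2}$, then $\mathbb EK=O(V)$. If $d\ge3$ and $\rho\ge\rho_1$, then for every $L$

$$\mathbb EK\ge\Big(\frac12-\frac C\rho\Big)(\rho V)^2 .$$

In the second case the longest cycle holds, on average, at least a fraction $1/2-C/\rho-o(1)$ of the particles as $L\to\infty$.

Sharp transitions are known for matching models with independent distances [2, 3, 4]. The constant $(8\pi)^{-d/2}$ is the Bhattacharyya threshold of those models, and we use their first-moment argument. The numerics of [2] indicate that the transition in the recovery of the matching is smeared out in finite dimension. Rigorous work on the geometric model concerns recovery at vanishing noise [5], the entropy of the posterior [6], and its local limit for $d=1$ [7]. The authors of [7] ask whether phase transitions in long-range correlations occur for $d\ge2$. Theorem 2 exhibits one for $d\ge3$, in the cycle structure. Estimation from unlabelled snapshots without a matching is studied in [8].

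The limit $\rho\to\infty$ in a fixed box is related to the broken sample problem, where Gaussian limits are known [9, 10]. Here the box grows first, and the difficulty is uniformity in $L$. In physics, Hauser et al. [11] predict a transition in the inference of diffusing worldlines, from field theory and simulations. For a uniform drift our lost information is a mean squared winding number, as in the formula of Pollock and Ceperley for the superfluid density [12].

Our random loops are built from the unpredictable paths of Benjamini, Pemantle and Peres [13], in the multiscale form of Häggström and Mossel [14]. Such paths were used for synchronization and Nishimori-line spin models in [15, 16]. Macroscopic loops for the lattice double-dimer model were obtained by reflection positivity in [17]. We know of no earlier proof of a transition in the information on a flow, or of its saturation in the thermodynamic limit.

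## 3 Null series and Fock space

Let $\Omega=\mathbb T\times\mathbb R^d$ be the space of steps $\omega=(x,\xi)$, with $y=x+\xi$. Put $m=dx\,p(\xi)d\xi$ and $\mathcal H=L^2(m)$. At $\theta=0$ the steps form a Poisson process $M$ of intensity $\rho m$. Write $M(s)=\sum_{\omega\in M}s(\omega)$ and $\tilde M(s)=M(s)-\mathbb EM(s)$, and let $\mathcal F=\sigma(X,Y)$. The retained and the lost information are

$$I_\rho(s)=\operatorname{Var}\mathbb E[M(s)\mid\mathcal F],\qquad D_\rho(s)=\mathbb E\operatorname{Var}(M(s)\mid\mathcal F).$$

They are non-negative quadratic forms with sum $\rho\|s\|^2$. With $s_u=u(x/L)\cdot\xi$, we have $e_L=I_\rho(s_u)/\rho V$.

Let $\mathcal L\subset\mathcal H$ be the closure of the functions $f(x)+g(y)$, and let $\mathcal H_0=\mathcal L^\perp$. Denote the two orthogonal projections by $P$ and $P_0$. For $\chi\in\mathcal L$ the variable $M(\chi)$ is observed, so $D_\rho(s+\chi)=D_\rho(s)$.

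We use the Wiener–Itô chaos expansion in the following form [18]. For a square-integrable function $F$ of $M$ and a bounded function $U$ on $\Omega$, set

$$\hat F(U)=\mathbb E\Big[F\,e^{-\rho\int U\,dm}\prod_{\omega\in M}(1+U(\omega))\Big].$$

The map $F\mapsto\hat F$ is an isometry onto the space of series $\Phi(U)=\sum_{n\ge0}\langle\Phi_n,U^{\otimes n}\rangle$, with symmetric kernels $\Phi_n\in\mathcal H^{\otimes n}$, whose norm

$$\|\Phi\|_\rho^2=\sum_n n!\,\rho^{-n}\|\Phi_n\|^2$$

is finite. The transform of $\tilde M(s)$ is $\rho\langle s,U\rangle$.

Let

$$\mathcal V=\{e^{f(x)+g(y)}-1:\ f,g\text{ bounded and measurable}\}.$$

The variables $e^{M(f+g)}$ span a dense subspace of $L^2(\mathcal F)$. Hence $\mathbb E[F\mid\mathcal F]=0$ exactly when $\hat F$ vanishes on $\mathcal V$. We call such a series *null*. The set $\mathcal V$ does not depend on $\rho$. Orthogonal projection gives

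$$I_\rho(s)=\rho^2\min\{\|\Phi\|_\rho^2:\ \Phi=\langle s,\cdot\rangle\text{ on }\mathcal V\},\tag{1}$$

$$D_\rho(s)\ge\frac{|\langle s,\Phi_1\rangle|^2}{\|\Phi\|_\rho^2}\quad\text{for every null }\Phi\ne0 .\tag{2}$$

Since $0\in\mathcal V$, every series in (1) has $\Phi_0=0$. So $I_\rho(s)/\rho$ is the minimum of $\sum_{n\ge1}n!\rho^{1-n}\|\Phi_n\|^2$ over a set that does not depend on $\rho$. This proves Theorem 1(a).

We will build null series by inserting particles. Let $\varphi_1,\dots,\varphi_n\in\mathcal H$ be probability densities with respect to $m$. Add to $M$ independent points with these laws. The likelihood ratio of the new process with respect to $M$ has transform

$$W_\varphi(U)=\prod_k\big(1+\langle\varphi_k,U\rangle\big).$$

For two lists $\varphi,\varphi'$, the inner product $\langle W_\varphi,W_{\varphi'}\rangle_\rho$ is the sum, over partial matchings between the lists, of $\prod\langle\varphi_k,\varphi'_l\rangle/\rho$. Therefore

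$$1\le\langle W_\varphi,W_{\varphi'}\rangle_\rho\le\exp\Big(\frac1\rho\sum_{k,l}\langle\varphi_k,\varphi_l'\rangle\Big).\tag{3}$$

## 4 Gradient flows and dilute seeding

This section proves Theorem 1(b) and the first part of Theorem 2. Constants here may depend on $d$, $u$ and $\rho$.

**Gradients.** The function $L(\psi(y/L)-\psi(x/L))$ lies in $\mathcal L$ and differs from $s_{\nabla\psi}$ by at most $C|\xi|^2/L$. Since $\sqrt{D_\rho}$ is a seminorm,

$$\Big|\sqrt{D_\rho(s_u)}-\sqrt{D_\rho(s_w)}\Big|\le C\sqrt V/L .\tag{4}$$

This settles the case $w=0$.

**The line.** For $d=1$ the field $w$ is constant, and $M(s_w)=w\Xi$ with $\Xi=\sum_i\xi_i$. The snapshots determine $\Xi$ modulo $L$. Estimate $\Xi$ by its representative in $(-L/2,L/2]$. The squared error is at most $4\Xi^2\mathbf 1\{|\Xi|\ge L/2\}\le64\,\Xi^6/L^4$, which has mean $O(1/L)$. With (4), this settles $d=1$.

**Low density.** Let $M'$ be a conditionally independent copy of $M$ given $\mathcal F$. Both are perfect matchings in the bipartite multigraph whose edges are the steps from $X$ to $Y$. Their difference is a union of alternating cycles $\Gamma$. Let $s(\Gamma)$ be the alternating sum of $s$ around $\Gamma$. Exchanging $M$ and $M'$ along one cycle preserves their joint law, so the cross terms cancel and

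$$D_\rho(s)=\tfrac12\mathbb E\big(M(s)-M'(s)\big)^2=\tfrac12\mathbb E\sum_\Gamma s(\Gamma)^2 .$$

Fix $M$ and an alternating cycle with displacements $\xi_1,\dots,\xi_n$ in $M$ and $\xi'_1,\dots,\xi'_n$ outside $M$. By switching along this cycle, the probability that $M'$ contains the latter edges is at most

$$\min\Big\{1,\prod_k\frac{p(\xi_k')}{p(\xi_k)}\Big\}\le\prod_k\sqrt{\frac{p(\xi'_k)}{p(\xi_k)}} .$$

Sum over cycles by the Mecke formula. Each of the $2n$ displacements gets the weight $\sqrt p=(8\pi)^{d/4}q$, where $q$ is the Gaussian density of variance $2$. We integrate $2n-1$ displacements over $\mathbb R^d$. The last one is summed over a coset of $L\mathbb Z^d$, on which $\sum(1+|\xi|^4)q(\xi)\le C$. Writing $|\Gamma|=n$, and $\Lambda(\Gamma)$ for the total length of the $2n$ steps, we obtain

$$\mathbb E\sum_\Gamma\big(|\Gamma|^2+\Lambda(\Gamma)^4\big)\le CV\sum_{n\ge1}n^4\big(\rho(8\pi)^{d/2}\big)^n .\tag{5}$$

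For $\rho<(8\pi)^{-d/2}$ this is $O(V)$, which gives $\mathbb EK=O(V)$.

The sum $\sum_k(\xi_k-\xi_k')$ lies in $L\mathbb Z^d$. If it is zero, we may subtract a constant from $u$ without changing $s_u(\Gamma)$, and so $|s_u(\Gamma)|\le C\Lambda^2/L$. Otherwise $\Lambda\ge L$, and $|s_u(\Gamma)|\le C\Lambda\le C\Lambda^2/L$ again. By (5), $D_\rho(s_u)=O(V/L^2)$. This completes Theorem 1(b).

## 5 Random loops and information gap

From now on $d\ge3$. Constants depend only on $d$ unless stated otherwise.

**Proposition 1.** There are $\rho_0,c>0$ such that $D_{\rho_0}(s)\ge c\|s\|^2$ for all $s\in\mathcal H_0$ and all $L$.

Divide $\mathbb T$ into unit cells $z+[0,1)^d$, with $z\in(\mathbb Z/L\mathbb Z)^d$. For $v\in\mathbb Z^d$, the *block* $[z,v]$ consists of the steps that start in cell $z$ and end, before reduction modulo $L$, in cell $z+v$. The uniform law on this block has density $\varphi_{z,v}=\mathbf 1_{[z,v]}/p(\xi)$ with respect to $m$. Define a field on lattice edges by

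$$A_s(z,j)=\langle s,\varphi_{z,e_j}-\varphi_{z,0}\rangle .$$

If $s=f(x)+g(y)$, then $A_s$ is the lattice gradient of the cell averages of $g$. Let $\|A_s\|_*$ be the $\ell^2$ distance from $A_s$ to the lattice gradients. The Appendix shows, using only exchanges of two particles, that

$$\operatorname{dist}(s,\mathcal L)^2\le C_\rho\big(D_\rho(s)+\|A_s\|_*^2\big).\tag{6}$$

It therefore suffices to prove, for some $\rho_0$, that

$$D_{\rho_0}(s)\ge c\|A_s\|_*^2\qquad\text{for all }s\in\mathcal H.\tag{7}$$

**A null series for each loop.** Let $\gamma$ be a closed nearest-neighbour walk on the discrete torus. We form two lists of densities. A step from $z$ to $z+e_j$ puts $\varphi_{z,e_j}$ in the list $\gamma^+$ and $\varphi_{z,0}$ in the list $\gamma^-$. A step from $z+e_j$ to $z$ assigns the same two densities the other way round.

The lists have the same starting cells. They also have the same final cells, because $\gamma$ is closed. On $\mathcal V$,

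$$1+\langle\varphi_{z,v},U\rangle=\int_{\text{cell }z}e^f\int_{\text{cell }z+v}e^g .$$

Hence $\Phi_\gamma=W_{\gamma^+}-W_{\gamma^-}$ is null. Its linear kernel pairs with $s$ to give the circulation $A_s(\gamma)$.

Let $\operatorname{ov}(\gamma,\gamma')$ count the pairs of times at which two walks occupy the same site. Distinct blocks are disjoint, so (3) gives

$$|\langle\Phi_\gamma,\Phi_{\gamma'}\rangle_\rho|\le2\big(e^{C\operatorname{ov}(\gamma,\gamma')/\rho}-1\big).\tag{8}$$

We need long random loops whose independent copies rarely meet.

**Strands.** Let $\varepsilon_{j,i}$, for $j,i\ge0$, be independent and uniform on $\{0\}\times[-1,1]^{d-1}$. Put

$$S_n=\sum_{t=0}^{n-1}\sum_{j\ge0}2^{-j/4}\varepsilon_{j,\lfloor t/2^j\rfloor}.$$

This process is symmetric and has bounded increments. Take $v\in\mathbb R^d$ with $|v_1|=|v|_\infty=1$, a sign $\sigma$, and a length $\ell\le L$. Let $z_n$ be the lattice point nearest to $nv+\sigma S_n$. The *strand* with these parameters is the walk through $z_0,\dots,z_\ell$, with consecutive points joined by shortest paths according to a fixed rule. Its first coordinate advances by one unit for each $n$. It therefore visits each hyperplane $\{z_1=\text{const}\}$ of the torus a bounded number of times.

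**Lemma 1.** There is $t_0>0$ with the following property. Let $\alpha$ be a random strand, and let $\alpha'$ be any translate of a fixed realization of a strand. For $0\le t\le t_0$,

$$\mathbb E\big[e^{t\operatorname{ov}(\alpha,\alpha')}-1\big]\le Ct .$$

If both have length $\ell\ge1$, then also

$$\sum_z\mathbb E\big[e^{t\operatorname{ov}(\alpha,\alpha'+z)}-1\big]\le Ct\ell^2 .$$

*Proof.* Call $n$ a hit if $z_n$ is within a suitable constant distance of $\alpha'$, and let $H$ count the hits. Then $\operatorname{ov}\le CH$.

Let $\mathcal G_n$ be generated by the $\varepsilon_{j,i}$ with $i2^j<n$. It determines $S_n$. For $r\ge2$, choose $j$ with $r/4<2^j\le r/2$. The interval $[n,n+r)$ contains a complete dyadic interval of length $2^j$. The corresponding variable $\varepsilon_{j,i}$ is not among the generators of $\mathcal G_n$, and it contributes $2^{3j/4}\varepsilon_{j,i}$ to $S_{n+r}$.

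A hit at time $n+r\le\ell$ confines the $d-1$ random coordinates of $S_{n+r}$, modulo $L$, to a set of bounded volume. Since $2^{3j/4}\le L$, we get

$$\mathbb P(\text{hit at }n+r\mid\mathcal G_n)\le Cr^{-3(d-1)/4}.$$

This is summable for $d\ge3$. So the conditional mean number of hits after time $n$ is at most a constant $C_0$, and $\mathbb EH\le1+C_0$.

Conditioning on successive hits gives $\mathbb E\binom Hq\le C_0^{q-1}\mathbb EH$. Thus $\mathbb E[(1+b)^H-1]\le2b\,\mathbb EH$ for $0\le b\le1/(2C_0)$, which proves the first bound. The second follows because the sum of $H$ over all translates of $\alpha'$ is at most $C\ell^2$. ∎

**Proof of (7).** Extend both sides to Hermitian forms on complex $s$. They are invariant under lattice translations, so they are diagonal in Fourier modes. We may therefore assume that $s(x+z,\xi)=e^{ik\cdot z}s(x,\xi)$, with $k\in(2\pi/L)\mathbb Z^d\cap(-\pi,\pi]^d$. Then $A_s(z,j)=a_je^{ik\cdot z}$ for some $a\in\mathbb C^d$.

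Let $\gamma$ be either a fixed plaquette, in which case we set $\ell=1$, or a random loop made of at most four translated and possibly reversed strands of length $\ell$. Consider the null series

$$\Phi=\sum_ze^{-ik\cdot z}\,\mathbb E\,\Phi_{\gamma+z}.$$

Its linear kernel satisfies $\int s\,\Phi_1\,dm=V\,\mathbb EA_s(\gamma)$. By (8), with $\gamma'$ an independent copy of $\gamma$,

$$\|\Phi\|_\rho^2\le2V\sum_z\mathbb E\big[e^{C\operatorname{ov}(\gamma,\gamma'+z)/\rho}-1\big].$$

For a plaquette the sum is bounded when $\rho\ge1$. Otherwise the overlap is at most a sum of 16 overlaps of strands, and convexity lets us treat these separately. The translations of the strands may be random, but the sum over $z$ absorbs them. Fix $\rho=\rho_0$ large enough for Lemma 1 to apply. Then $\|\Phi\|_{\rho_0}^2\le CV\ell^2$, and (2) yields

$$D_{\rho_0}(s)\ge cV\,|\mathbb EA_s(\gamma)|^2/\ell^2 .\tag{9}$$

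As $\|A_s\|_*^2\le V|a|^2$, it remains to find $\gamma$ with $|\mathbb EA_s(\gamma)|\ge c\ell|a|$.

*Case $k=0$.* Relabel the coordinates so that $|a_1|$ is largest. Follow the strand with $v=e_1$, $\sigma=1$ and $\ell=L/2$. Continue with the strand having $\sigma=-1$ and the same $S$. The total displacement is $Le_1$, so the walk is closed on the torus, and $A_s(\gamma)=La_1$.

*Case $k\neq0$.* Relabel so that $|k_1|$ is largest. Subtracting from $s$ a multiple of $e^{ik\cdot\lfloor y\rfloor}$ changes neither side of (7), and lets us assume $a_1=0$. Relabel the other coordinates so that $|a_2|$ is largest. Let $\delta_0$ be a small constant.

If $|k_1|>\delta_0$, take the plaquette in the $(1,2)$ plane. Its circulation has modulus $|e^{ik_1}-1||a_2|\ge c|a|$.

If $|k_1|\le\delta_0$, put $\ell=\lfloor\delta_0/|k_1|\rfloor\le L$ and $\delta=\ell|k_1|\in[\delta_0/2,\delta_0]$. Let $\alpha$ and $\beta$ be the strands with $v=e_1$ and $v=e_1+e_2$, both with $\sigma=1$ and the same $S$. Their end points are $b$ and $b'=b+\ell e_2$, and $\mathbb Eb=\ell e_1$ by symmetry. Let $\gamma$ follow $\alpha$, then $\beta+b$, then $\alpha+b'$ backwards, then $\beta$ backwards. Then

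$$A_s(\gamma)=A_s(\alpha)\big(1-e^{ik\cdot b'}\big)-A_s(\beta)\big(1-e^{ik\cdot b}\big).$$

Each strand has $O(\ell)$ steps. Hence $A_s(\alpha)=a\cdot b+O(|a|\ell\delta)$ and $A_s(\beta)=a\cdot b'+O(|a|\ell\delta)$. Expanding the exponentials gives

$$A_s(\gamma)=i\ell\big[a_2(k\cdot b)-k_2(a\cdot b)\big]+O(|a|\ell\delta^2).$$

Since $a_1=0$, the first term has mean $i\ell^2k_1a_2$, of modulus $\ell\delta|a_2|$. This dominates the error when $\delta_0$ is small. We have proved (7), and with it Proposition 1. ∎

## 6 Saturation of the information

For $s\in\mathcal H_0$, define a bilinear form on bounded functions $\chi,\chi'$ of the type $f(x)+g(y)$ by

$$B_s(\chi,\chi')=\int s\,\chi\chi'\,dm .$$

Let $G(s)=\frac12\|B_s\|_{HS}^2$, where the Hilbert–Schmidt norm is taken on $\mathcal L$. This is the information that Gaussian images with the same covariance would carry. It does not depend on $\rho$.

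**Proposition 2.** For all $L$, all $\rho\ge2\rho_0$ and all $s\in\mathcal H_0$,

$$G(s)\le C\|s\|^2,\qquad|I_\rho(s)-G(s)|\le C\|s\|^2/\rho .$$

*Proof.* The gap lets us replace a linear term in (1) by terms of higher degree, which are cheaper at high density. We do this twice.

*First replacement.* Let $J$ be the self-adjoint operator with $D_{\rho_0}(s)=\langle Js,s\rangle$. It vanishes on $\mathcal L$. By Proposition 1 it has a bounded inverse on $\mathcal H_0$. At density $\rho_0$, the transform of $M(t)-\mathbb E[M(t)\mid\mathcal F]$ is null, has no constant term, and has linear kernel $Jt$. Taking $t=J^{-1}s$ gives a linear map $R$ from $\mathcal H_0$ to series with terms of degree at least two, such that

$$Rs=\langle s,\cdot\rangle\ \text{ on }\mathcal V,\qquad\|Rs\|_{\rho_0}\le C\|s\|.\tag{10}$$

Let $h=(Rs)_2$ and $h_0=(P\otimes P)h$. Insert $U=e^{\tau\chi}-1$ in (10) and compare the coefficients of $\tau^2$. This gives $B_s(\chi,\chi)=2\langle h,\chi\otimes\chi\rangle$. Hence $B_s=2h_0$, and

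$$G(s)=2\|h_0\|^2\le C\|s\|^2 .$$

*Second replacement.* By the symmetry of $h$, the kernel $h-h_0$ defines the same quadratic form as

$$h'=(P_0\otimes1)h+(P_0\otimes P)h\in\mathcal H_0\otimes\mathcal H .$$

Write $h'=\sum_\alpha c_\alpha\otimes b_\alpha$, with $b_\alpha$ orthonormal, $c_\alpha\in\mathcal H_0$ and $\sum\|c_\alpha\|^2\le C\|s\|^2$. By (10), this quadratic form agrees on $\mathcal V$ with

$$\Psi(U)=\sum_\alpha(Rc_\alpha)(U)\,\langle b_\alpha,U\rangle .$$

Symmetrization does not increase the norm of a kernel. For $\rho\ge2\rho_0$ we therefore have

$$\|\Psi\|_\rho^2\le\frac1\rho\sum_{n\ge2}(n+1)\Big(\frac{\rho_0}\rho\Big)^n\,n!\rho_0^{-n}\sum_\alpha\|(Rc_\alpha)_n\|^2\le\frac{C\|s\|^2}{\rho^3}.$$

The part $(Rs)_{\ge3}$ of degree at least three obeys the same bound. Now use

$$\Phi=\langle h_0,U^{\otimes2}\rangle+\Psi+(Rs)_{\ge3}$$

in (1). Different degrees are orthogonal, so $I_\rho(s)\le2\|h_0\|^2+C\|s\|^2/\rho$.

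*Lower bound.* Let $b=\sum b_{\alpha\beta}\chi_\alpha\otimes\chi_\beta$ be a symmetric finite sum, with the $\chi_\alpha$ bounded and of the type $f(x)+g(y)$. Put $\bar b=\sum b_{\alpha\beta}\chi_\alpha\chi_\beta$. The statistic

$$T=\sum b_{\alpha\beta}\tilde M(\chi_\alpha)\tilde M(\chi_\beta)-\tilde M(P\bar b)$$

is $\mathcal F$-measurable. Up to a constant, its transform is $\rho\langle P_0\bar b,U\rangle+\rho^2\langle b,U^{\otimes2}\rangle$. Hence

$$\operatorname{Cov}(T,M(s))=\rho\langle B_s,b\rangle,\qquad\operatorname{Var}T=2\rho^2\|b\|^2+\rho\|P_0\bar b\|^2 .$$

For $t\in\mathcal H_0$ we have $\langle t,\bar b\rangle=\langle B_t,b\rangle\le C\|t\|\|b\|$, so $\|P_0\bar b\|\le C\|b\|$. By Cauchy–Schwarz,

$$I_\rho(s)\ge\frac{\langle B_s,b\rangle^2}{(2+C/\rho)\|b\|^2}.$$

Letting $b\to B_s$ completes the proof. ∎

**Proof of Theorem 1(c).** The function $s_w$ is orthogonal to every $f(x)$. It is also orthogonal to every $g(y)$, because

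$$\int s_w\,g(y)\,dm=\int w(x/L)\cdot\nabla(p*g)(x)\,dx=0 .$$

So $s_w\in\mathcal H_0$, and $\|s_w\|^2=V\|w\|^2$. By (4),

$$\rho V(1-e_L)=\rho V\|w\|^2-I_\rho(s_w)+o(V).$$

In view of Proposition 2, it remains to show that $G(s_w)/V\to n_d\|w\|^2$. Since $\sqrt G$ is a seminorm bounded by $C\|\cdot\|$, we may assume that $w$ is a trigonometric polynomial.

Write $w(x/L)=\sum_q\hat w_qe^{iq\cdot x}$. There are finitely many $q$, each of size $O(1/L)$, and $q\cdot\hat w_q=0$. Put $\lambda_k=e^{-|k|^2/2}$ for $k\in(2\pi/L)\mathbb Z^d$. An orthonormal basis of the complexification of $\mathcal L$ is

$$\chi_k^\sigma=\frac{e^{ik\cdot x}+\sigma e^{ik\cdot y}}{\sqrt{2V(1+\sigma\lambda_k)}},\qquad\sigma=\pm1,$$

with $(k,\sigma)=(0,-1)$ omitted. Using $\int\xi e^{ik\cdot\xi}p\,d\xi=ik\lambda_k$, we find

$$B_{s_w}\big(\overline{\chi_{k+q}^{\sigma'}},\chi_k^\sigma\big)=\frac{i(\hat w_q\cdot k)(\sigma\lambda_k-\sigma'\lambda_{k+q})}{2\sqrt{(1+\sigma\lambda_k)(1+\sigma'\lambda_{k+q})}} .$$

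We have $|\hat w_q\cdot k|\le|\hat w_q|\min(|k|,|k+q|)$ and $1-\lambda_k\ge c\min(|k|^2,1)$. So the squared moduli of these entries are at most $Ce^{-|k|^2/2}$, with $C$ depending on $w$, and the Riemann sums over $k$ converge. The entries with $\sigma=\sigma'$ vanish in the limit. The other two give

$$\frac{G(s_w)}V\longrightarrow\sum_q\int\frac{|\hat w_q\cdot k|^2\lambda_k^2}{1-\lambda_k^2}\frac{dk}{(2\pi)^d}
=\|w\|^2\sum_{n\ge1}\frac{(4\pi n)^{-d/2}}{2n}=n_d\|w\|^2 .\qquad∎$$

## 7 Macroscopic cycles

We now prove the second part of Theorem 2. Let $\mathbb P$ be the law of $(X,Y)$. It has density

$$j(X,Y)=e^{-\rho V}\rho^{|X|}Z_0(X,Y)$$

with respect to $dX\,dY$, where $dX=\sum_ndx_1\cdots dx_n/n!$ and $Z_0=0$ if $|X|\ne|Y|$.

For $x,y\in\mathbb T$, let $\mathbb P_{x,y}$ be the law obtained by adding $y+\xi$ to $X$ and $x+\xi'$ to $Y$, with independent standard Gaussians $\xi,\xi'$. We first show that this unbalanced pair is hard to detect, however far apart $x$ and $y$ are.

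**Lemma 2.** For large $\rho$, the squared Hellinger distance between $\mathbb P_{x,y}$ and $\mathbb P$ is at most $C/\rho$, uniformly in $x$, $y$ and $L$.

*Proof.* Lift the cells $z,z'$ of $x,y$ so that $\ell=|z'-z|_\infty\le L/2$. Relabel the coordinates so that the first one attains the maximum, and put $v=(z'-z)/\ell$. Run strands of length $\lfloor\ell/2\rfloor$ from $z$ in direction $v$ and from $z'$ in direction $-v$, both with $\sigma=1$ and the same $S$. Their ends are a bounded distance apart. Joining them gives a random walk $\gamma=(\gamma_0,\dots,\gamma_n)$ from $z$ to $z'$. If $\ell=0$, take the trivial walk.

Consider two insertions along $\gamma$.

1. Insert one step in each block $[\gamma_k,0]$, for $0\le k\le n$.
2. Insert one step in each block $[\gamma_k,\gamma_{k-1}-\gamma_k]$, for $1\le k\le n$. Also insert a step from a uniform point of cell $z$ to $x+\xi'$, and a step from $y+\xi$ to a uniform point of cell $z'$.

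The first insertion applied to $\mathbb P_{x,y}$ and the second applied to $\mathbb P$ produce the same law of the snapshots.

The densities of the last two steps are at most $Ce^{C|\xi|}$ and have one end in a fixed cell, so their norms are bounded. For either insertion, average the likelihood ratio over $\gamma$. By (3), convexity and Lemma 1, the variance of this average is at most

$$\mathbb Ee^{C(1+\operatorname{ov}(\gamma,\gamma'))/\rho}-1\le C/\rho .$$

This variance bounds the squared Hellinger distance, which can only decrease when labels are erased or independent points are added. The triangle inequality finishes the proof. ∎

Next comes a switching argument. Fix $X,Y$ and extra points $x,x',y,y'$. Superpose a perfect matching of $(X+x,Y+y')$ and one of $(X+x',Y+y)$. The union contains two paths, which join either $x$ to $y'$ and $x'$ to $y$, or $x$ to $x'$ and $y'$ to $y$. Exchange the two matchings along the path that ends at $y$.

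- In the first case, add both $xy$ and $x'y'$ to the second matching.
- In the second case, add $xy$ to the second matching and $x'y'$ to the first.

In each case we obtain, injectively, two perfect matchings of all the points, with $x$ and $x'$ on the same cycle. The product of the weights is multiplied by $p_L(y-x)p_L(y'-x')$. The joint density of $(X,Y,\pi,\pi')$ is $e^{-\rho V}\rho^{|X|}$ times the product of the two weights, divided by $Z_0$. Each case thus contributes at most $\mathbb EK$, and

$$2\,\mathbb EK\ge\rho^2\int p_L(y-x)p_L(y'-x')\Big[\int\frac{j_1j_2}{j_3}\,dX\,dY\Big]dx\,dy\,dx'dy' .\tag{11}$$

Here $j_1=j(X+x,Y+y')$, $j_2=j(X+x',Y+y)$ and $j_3=j(X+x+x',Y+y+y')$.

Expand the permanent in $j_1$ along row $x$ and column $y'$, and drop the term in which they are matched to each other. This shows that $j_1$ is at least $\rho^2$ times the density of $\mathbb P_{x,y'}$. Likewise $j_2$ is at least $\rho^2$ times the density of $\mathbb P_{x',y}$. By Lemma 2,

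$$\int\sqrt{j_1j_2}\ge\rho^2(1-C/\rho).$$

The integral of $j_3$ is the four-point correlation function of the snapshots. It equals $\rho^4$, plus $\rho^3$ times four values of $p_L$, plus $\rho^2$ times two products of such values. So it is at most $\rho^4(1+C/\rho)$.

By Cauchy–Schwarz, the bracket in (11) is at least $(\int\sqrt{j_1j_2})^2/\int j_3\ge1-C/\rho$. Hence $2\,\mathbb EK\ge(1-C/\rho)(\rho V)^2$. ∎

## 8 Conclusions

In a large periodic box, unlabelled snapshots carry asymptotically full Fisher information on a gradient flow at every density, and on any smooth flow at low density. For $d\ge3$, the information on the divergence-free part undergoes a transition and saturates at $n_d$ labelled particles per unit volume. The proof of Proposition 2 also shows that, at high density, a quadratic statistic of the two images captures all but a fraction $O(1/\rho)$ of this information. These results concern the exact likelihood, so they limit every approximation to it. We make no claim that Belief Propagation attains the limit.

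Several questions remain. For $d=2$ the series in Lemma 1 diverges, and we prove only the lossless results and monotonicity; the predictions of [11] suggest a transition of Kosterlitz–Thouless type. We have not shown that $e_L$ converges at intermediate densities, that $\rho_c$ is independent of the flow, or that macroscopic cycles appear exactly at $\rho_c$.

## Appendix

Here we prove the local estimate (6).

**Proposition 3.** For every $\rho>0$ there is $C_\rho$, depending only on $\rho$ and $d$, such that for all $s\in\mathcal H$ and all $L$,

$$\operatorname{dist}(s,\mathcal L)^2\le C_\rho\big(D_\rho(s)+\|A_s\|_*^2\big).$$

*Proof.* Write a step as a pair $(x,y)$ in $\mathbb R^d\times\mathbb R^d$, modulo simultaneous translation by $L\mathbb Z^d$. For steps $\omega=(x,y)$ and $\omega'=(x',y')$ with $|x-x'|_\infty\le4$, put

$$\Delta=s(x,y)+s(x',y')-s(x,y')-s(x',y).\tag{12}$$

Let $\nu$ be the measure on such pairs with Lebesgue density

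$$\min\{p(y-x)p(y'-x'),\ p(y'-x)p(y-x')\},$$

and let $Q=\int\Delta^2d\nu$.

*Step 1: $Q\le C_\rho D_\rho(s)$.* Swapping $y$ and $y'$ preserves $\nu$ and reverses the sign of $\Delta$. For $U\in\mathcal V$ it also preserves $(1+U(\omega))(1+U(\omega'))$. Hence

$$\Phi(U)=\int\Delta\,(1+U(\omega))(1+U(\omega'))\,d\nu$$

is null, and $\langle s,\Phi_1\rangle=Q/2$. The density of $\nu$ with respect to $m\otimes m$ is at most $1$, and its integral over $\omega'$ is at most $8^d$. So $\|\Phi_1\|^2\le4\cdot8^dQ$ and $\|\Phi_2\|^2\le Q$. Now apply (2).

*Step 2: normalization.* Adding an element of $\mathcal L$ to $s$ changes none of $\operatorname{dist}(s,\mathcal L)$, $Q$ and $\|A_s\|_*$. First subtract a function of $y$, constant on cells, so that $\|A_s\|_{\ell^2}=\|A_s\|_*$. Next subtract the average of $s(x,\cdot)$ over the cell of $x$. Then subtract the average of $s(\cdot,y)$ over the cell of $y$, which now has zero mean on each cell.

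The last two operations leave $A_s$ unchanged. After them, $s$ has zero average in each variable on every block $[z,0]$. It suffices to show that $\|s\|^2\le CE$, where $E=Q+\|A_s\|_{\ell^2}^2$.

*Step 3: short steps.* Let $N_v$ be the Lebesgue integral of $s^2$ over all blocks $[z,v]$. We show that $N_v\le C_vE$. In each use of (12) below all displacements are bounded in terms of $v$, so the density of $\nu$ is bounded below.

On $[z,0]$, the value $s(x,y)$ is the average of $\Delta$ over $x',y'$ in cell $z$. Hence $N_0\le CQ$.

On $[z,e_j]$, take $x',y'$ in cell $z$. Then

$$s(x,y)-s(x',y)=\Delta+s(x,y')-s(x',y'),$$

and the last two terms are controlled by $N_0$. Summed over these blocks, the squared $L^2$ distance from $s$ to its average over $x$ is thus at most $CQ$. Taking $x',y'$ in cell $z+e_j$ gives the same bound for the average over $y$. So the squared distance from $s$ to its block means is at most $CQ$. These means are the values $A_s(z,j)$, and therefore $N_{e_j}\le CE$.

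For the other blocks, solve (12) for $s(x,y)$:

$$s(x,y)=\Delta+s(x,y')+s(x',y)-s(x',y').\tag{13}$$

For $v=-e_j$, take $x'$ in cell $z-e_j$ and $y'$ in cell $z$. This gives $N_{-e_j}\le C(Q+N_0+N_{e_j})$. For $v=v'+v''$, with $v'$ a unit lattice vector, take $x',y'$ in cell $z+v'$. This gives $N_v\le C_v(Q+N_{v'}+N_{v''}+N_0)$. By induction on $|v|_1$, for every $r$,

$$\int_{|\xi|\le r}s^2dm\le C_rE .$$

*Step 4: long steps.* Let $|\xi|>r\ge10$. In (13), take $x'$ uniform in the unit ball centred at $x+3\xi/|\xi|$, and $y'$ uniform in the unit ball centred at $x'$. The steps $(x,y')$ and $(x',y')$ have length at most $5$. Also $|y-x'|\le|\xi|-2$, so $p(\xi)\le e^{2-2r}p(y-x')$, and the density of $\nu$ is at least $c\,p(\xi)$. Squaring (13) and integrating gives

$$\int_{|\xi|>r}s^2dm\le C\Big(Q+\int_{|\xi|\le5}s^2dm+e^{-2r}\|s\|^2\Big),$$

with $C$ independent of $r$. Choose $r$ so that $Ce^{-2r}\le1/2$. Together with Step 3, this gives $\|s\|^2\le CE$. ∎
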